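# Optimal Rates for Bandit Optimization with Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimization, one minimizes an unknown convex function of the proportions in which $K$ actions are played over $T$ rounds. The known lower bounds for this problem come from noise in the feedback. We show that the known rates largely survive when the noise is removed. For $C$-smooth functions, the minimax error with exact gradients is of order $C\log(\min(K,T))/T$. No policy can therefore avoid the logarithm of the Frank-Wolfe algorithm when $K$ is at least a fixed power of $T$. For Lipschitz functions and $K\le T\le K^2/\log K$, every deterministic policy has worst-case error at least of order $\sqrt{K/T}$, the rate of noisy bandits. We attain this rate up to a factor $\sqrt{\log K}$.

## Introduction

In many sequential problems, actions cannot be taken back, and their quality depends on their overall mix. Berthet and Perchet [BP17] formalized this as *bandit optimization*. One of $K$ actions is played at each round, and the final vector of proportions $p_T$ should nearly minimize an unknown convex function $L$. The only information about $L$ is a noisy gradient at the current proportions.

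For $C$-smooth functions, their Upper-Confidence Frank-Wolfe algorithm has two main error terms. The first, of order $\sqrt{K\log(T)/T}$, is due to noise. The second, of order $C\log(T)/T$, is the error of the Frank-Wolfe method with step size $1/(t+1)$. Their lower bounds are statistical, and they locate the main difficulty of the problem in the noise. With a better feedback and a better algorithm, one could hope to do as well as in ordinary convex optimization.

In this work, we show that this is impossible. We let the decision maker observe the whole gradient exactly, and obtain two results.

- Over $C$-smooth functions, the minimax error is $C\log(K\wedge T)/T$, up to absolute constants. The lower bound holds for all randomized policies. Thus $\log T$ can be improved to $\log(K\wedge T)$, and no further.
- Over functions with partial derivatives bounded by $G$, the minimax error of deterministic policies is $G\sqrt{K/T}$, up to a factor of order $\sqrt{\log K}$, for $K\le T\le K^2/\log K$. In this range, and for $G$ of constant order, exact gradients improve on noisy bandit feedback by logarithmic factors at most.

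If the $T$ gradients could be queried anywhere before playing, errors of order $C/T$ and $GK/T$ would be achievable in these two cases. The additional error arises because a policy must reach a point, by playing, in order to learn about $L$ there.

Section 1 sets up the problem and reviews earlier work. Section 2 presents two algorithms, whose guarantees are given in Sections 3 and 4. Our main results, the lower bounds, are in Section 5. Proofs are in the appendix.

**Notations:** We write $\Delta_K$ for the simplex of $\mathbb R^K$, $e_i$ for its vertices, $\mathbf 1$ for the all-ones vector, and $K\wedge T=\min(K,T)$. For $J\subset[K]$, the restriction of $q$ to $J$ is $q_J$, and $q(J)=\sum_{i\in J}q_i$. Inequalities between vectors are coordinatewise. The letter $c$ denotes positive absolute constants, which may change between occurrences.

## 1. Bandit optimization with exact feedback

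### 1.1 Problem description

At round $t\ge1$, a policy plays $\pi_t\in[K]$. The counts and proportions are
$$n_t=\sum_{s\le t}e_{\pi_s},\qquad p_t=n_t/t,$$
with $n_0=0$ and $p_0=\mathbf 1/K$. If $p_\star$ minimizes $L$ on $\Delta_K$, the error of the policy is
$$r(T)=\mathbb E[L(p_T)]-L(p_\star).$$

With the *bandit feedback* of [BP17], the policy observes a vector $\hat g_t$ before choosing $\pi_{t+1}$. For each $i$ and $\delta$, with probability at least $1-\delta$,
$$|\hat g_{t,i}-\nabla_iL(p_t)|\le\alpha_{t,i}(\delta):=2\sqrt{\log(t/\delta)/n_{t,i}}.$$
With *exact feedback*, it observes $\hat g_t=\nabla L(p_t)$ and $L(p_t)$, and we set $\alpha_{t,i}=0$. Our algorithms do not use the values $L(p_t)$. Exact gradients satisfy every deviation bound, so our lower bounds also hold in the model of [BP17], whatever the deviation function.

**Definition 1.** The class $\mathcal F_{C,K}$ consists of the convex functions on $\Delta_K$ that are $C$-smooth, that is, whose gradient is $C$-Lipschitz for the Euclidean norm. The class $\mathcal G_{G,K}$ consists of the functions in $\bigcup_{C>0}\mathcal F_{C,K}$ such that $|\nabla_iL(p)|\le G$ for all $i$ and $p$.

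Policies may depend on $K$, $T$ and the parameter of the class.

### 1.2 Comparison with other problems

With exact gradients, the algorithm of [BP17] is the Frank-Wolfe rule $\pi_{t+1}\in\arg\min_i\nabla_iL(p_t)$. On $\mathcal F_{C,K}$, it satisfies [BP17, Lemma 12]
$$L(p_t)-L(p_\star)\le C\log(et)/t.\tag{1.1}$$
This logarithm is familiar for uniform averaging [FG16], and it appears in current guarantees for irrevocable predictions under non-decomposable metrics [KWD26]. In ordinary optimization it is removed by reweighting the steps [Jag13, ALLW18]. We know of no earlier result showing that all policies must pay it.

Suppose instead that $T$ gradients can be queried freely before playing. On $\mathcal F_{C,K}$, one finds a point with error $O(C/T)$, and sampling the actions from it adds at most $C/(2T)$. On $\mathcal G_{G,K}$, mirror descent followed by rounding gives $O(G\sqrt{\log(K)/T}+GK/T)$. This is $O(GK/T)$ for $T\le K^2/\log K$. Our lower bounds therefore follow neither from classical oracle complexity [NY83, GN15] nor from rounding.

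The usual lower bounds for Frank-Wolfe methods on the simplex rely on sparsity and need $K$ at least of order $T$ [Jag13, Lan13]. The recent bounds for linear minimization oracles in [GL26, WGKT26] construct hard feasible sets, also in dimension proportional to $T$. Here the feasible set is known, and $T$ may be much larger than $K$. Nonsmooth global objectives are treated in [AD14], where the nonlinear part of the objective is known.

## 2. Tracking algorithms

Both algorithms build a fractional version of the counts and follow it, as in the tracking rules of [GK16]. A *plan* is a nondecreasing sequence $(Y_t)_{t\ge t_0}$ in $\mathbb R_+^K$ such that $\|Y_t\|_1=t+K$, $Y_{t_0}\ge n_{t_0}$, and $Y_{t+1}$ is known at time $t$. To *track* it is to play
$$\pi_{t+1}\in\arg\max_i\,(Y_{t+1}-n_t)_i.$$
The coordinates of $Y_{t+1}-n_t$ sum to $K+1$, so the largest exceeds $1$. By induction,
$$n_t\le Y_t\quad\text{and}\quad\|Y_t-n_t\|_1=K\qquad\text{for all }t\ge t_0.\tag{2.1}$$

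> **Algorithm 1** (exponential weights with look-ahead), for $T\ge K\log K$.
>
> Set $B=\lceil\sqrt{KT/\log K}\rceil$, $\eta=1/(2GB)$ and $t_0=B-K$. Play in round robin until time $t_0$. Set $X_{t_0}=0$ and $w_{t_0}=\mathbf 1/K$.
>
> For $t\ge t_0$, let $U_{t,i}$ be $\hat g_{t,i}-\alpha_{t,i}(T^{-3})$ clipped to $[-G,G]$, and update
> $$X_{t+1}=X_t+w_t,\qquad w_{t+1,i}\propto w_{t,i}\,e^{-\eta U_{t,i}},\qquad w_{t+1}\in\Delta_K.$$
> Track $Y_t=X_t+Bw_t$.

With bandit feedback, $U_{t,i}=-G$ when $n_{t,i}=0$. Since $w_{t+1}\ge e^{-1/B}w_t$, we have $Y_{t+1}-Y_t=Bw_{t+1}-(B-1)w_t\ge0$. Round robin gives $n_{t_0}\le(B/K)\mathbf 1$. Hence $Y$ is a plan.

> **Algorithm 2** (Frank-Wolfe, then optimistic blocks).
>
> Use the Frank-Wolfe rule until $t_0=K^{10}$. Set $Y_{t_0}=(t_0+K)p_{t_0}$ and $y_0=p_{t_0}$.
>
> For $j\ge1$, let $B_j=\lceil t_{j-1}^{1/5}\rceil$ and $t_j=t_{j-1}+B_j$. Write $g_j=\nabla L(p_{t_j})$ for $j\ge0$. With $\Pi$ the Euclidean projection on $\Delta_K$, set
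> $$z_j=\Pi(y_{j-1}-B_jg_{j-1}/C),\qquad y_j=\Pi(y_{j-1}-B_jg_j/C).$$
> Track the plan given by $Y_{t+1}=Y_t+z_j$ for $t_{j-1}\le t<t_j$.

Feeding an online learner with gradients taken at the average of its iterates is an idea of [NS15, Cut19]. Taking them between the average and the current iterate, as Algorithm 1 does, comes from [D+24]. We use it to keep rounding errors from accumulating. The update of Algorithm 2 is optimistic gradient descent [C+12, RS13].

## 3. Slow rates

The smoothness constant can be removed from the slow rate of [BP17, Theorem 3].

**Theorem 2.** *Let $K\ge3$, $T\ge K\log K$ and $L\in\mathcal G_{G,K}$. With exact feedback, Algorithm 1 satisfies*
$$r(T)\le c\,G\sqrt{\frac{K\log K}{T}}.$$
*With bandit feedback, the same bound holds with an additional term $c\sqrt{K\log(T)/T}$.*

For $T<K\log K$ the bound holds for any policy, since $r(T)\le2G$. The proof applies unchanged to subgradients of a nondifferentiable function.

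## 4. Fast rates

For smooth functions, the logarithm in (1.1) can be made to stop growing once $T$ is polynomial in $K$.

**Theorem 3.** *Let $K,T\ge2$ and $L\in\mathcal F_{C,K}$. With exact feedback, Algorithm 2 satisfies*
$$r(T)\le c\,\frac{C\log(K\wedge T)}{T}.$$

In the analysis of Frank-Wolfe, each doubling of time adds a term of order $C$ to $t\,r(t)$. In the second phase of Algorithm 2, these contributions are summable.

## 5. Lower bounds

### 5.1 Slow rate lower bound

**Theorem 4.** *There is an absolute constant $K_0$ such that, for all $T\ge K\ge K_0$, every deterministic policy with exact feedback satisfies*
$$\sup_{L\in\mathcal G_{G,K}}r(T)\ge c\,G\min\Big\{\sqrt{\frac KT},\ \frac{K^{3/2}}{T\sqrt{\log K}}\Big\}.$$

For $T\le K^2/\log K$, this matches Theorem 2 up to a factor of order $\sqrt{\log K}$. It is also the order of the statistical lower bound of [BP17, Theorem 8]. In this range, narrower confidence intervals cannot improve the slow rate of a deterministic policy unless the smoothness constant enters the bound.

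The proof uses a resisting oracle [NY83], made of affine functions with decreasing offsets [Nem94] and smoothed locally [GN15]. Such an oracle normally spends one direction per query, and lasts for at most $K$ queries. Ours answers of the order of $K$ queries with each direction. This is possible because the past trajectory is close to a subspace of small dimension, while the most recent actions involve only a small fraction of the coordinates.

### 5.2 Fast rate lower bound

**Theorem 5.** *If $K\wedge T\ge2^{20}$, every randomized policy with exact feedback satisfies*
$$\sup_{L\in\mathcal F_{C,K}}r(T)\ge\frac{C}{660\,T}\Big\lfloor\frac{\log_2(K\wedge T)}{20}\Big\rfloor.$$

With Theorem 3, this determines the minimax error up to absolute constants. In particular, (1.1) is optimal among all policies when $K\ge T^a$ for a fixed $a>0$.

The hard function hides a tournament $H_0\supset H_1\supset\dots\supset H_M$, where each set is a random half of the previous one. To learn $H_{m+1}$, a policy must put a constant proportion on $H_m$, and spread another constant proportion very evenly over auxiliary actions. Counts are integers, so even spreading takes time. By then, the actions in $H_m\setminus H_{m+1}$ have already added a loss of order $C/T$, which cannot be undone. These losses add up over the $M$ levels.

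## 6. Discussion

Irrevocable actions have a cost of their own, separate from that of noise. Compared with free queries, it is a logarithmic factor for smooth functions and a polynomial factor for Lipschitz functions.

For Lipschitz functions we leave open the factor $\sqrt{\log K}$, the exact rate for $T>K^2/\log K$, and the case of randomized policies. Our hard functions are minimized on the boundary of the simplex. They give no information on the interior, strongly convex setting of [BP17, Theorem 7].

## Appendix A. Proofs

For $X\in\mathbb R_+^K$ and $p\in\Delta_K$, define
$$\Phi(X)=\|X\|_1\big(L(X/\|X\|_1)-L(p_\star)\big),\qquad\Phi(0)=0,$$
$$\gamma(p)=\nabla L(p)+\big(L(p)-L(p_\star)-p^\top\nabla L(p)\big)\mathbf 1.$$

**Lemma 6.** *We have $\Phi(X)\ge\gamma(p)^\top X$, with equality if $X$ is a multiple of $p$. In particular, $\Phi$ is convex. For $z\in\Delta_K$,*
$$\gamma(p)^\top z\le\nabla L(p)^\top(z-p_\star).$$
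*If $L\in\mathcal G_{G,K}$, then $\|\gamma(p)\|_\infty\le2G$ and $\Phi$ is $2G$-Lipschitz for $\|\cdot\|_1$.*

*Proof.* For $z\in\Delta_K$, we have $\gamma(p)^\top z=L(p)-L(p_\star)+\nabla L(p)^\top(z-p)$. By convexity, this is at most $L(z)-L(p_\star)$, with equality at $z=p$. Thus $\Phi(X)=\max_p\gamma(p)^\top X$. Since $0\le L(p)-L(p_\star)\le\nabla L(p)^\top(p-p_\star)$, the quantity $\gamma(p)^\top z$ lies between $\nabla L(p)^\top(z-p)$ and $\nabla L(p)^\top(z-p_\star)$. Taking $z=e_i$ gives the last claim. ∎

### Proof of Theorem 2

Let $\gamma_t=\gamma(p_t)$. By (2.1) and Lemma 6,
$$\Phi(Y_t)\le\Phi(n_t)+2GK=\gamma_t^\top n_t+2GK\le\gamma_t^\top Y_t+4GK,$$
while $\Phi(X_t)\ge\gamma_t^\top X_t$. As $X_{t+1}=(1-1/B)X_t+Y_t/B$, convexity gives
$$\Phi(X_{t+1})-\Phi(X_t)\le\frac{\Phi(Y_t)-\Phi(X_t)}B\le\nabla L(p_t)^\top(w_t-p_\star)+\frac{4GK}B.$$
We sum over $t$ and use $\|n_T-X_T\|_1\le B+K\le2B$ to get
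$$\Phi(n_T)\le\sum_{t=t_0}^{T-1}\nabla L(p_t)^\top(w_t-p_\star)+\frac{4GKT}B+4GB.\tag{A.1}$$
For arbitrary vectors $U_t\in[-G,G]^K$, exponential weights satisfy [CL06, Theorem 2.2]
$$\sum_{t=t_0}^{T-1}U_t^\top(w_t-p_\star)\le\frac{\log K}\eta+\frac{\eta G^2T}2=2GB\log K+\frac{GT}{4B}.$$
With exact feedback, $U_t=\nabla L(p_t)$. The choice of $B$ then gives $\Phi(n_T)\le cG\sqrt{KT\log K}$, as claimed.

With bandit feedback, all the confidence bounds hold with probability at least $1-KT\cdot T^{-3}\ge1-1/T$. The complementary event adds at most $2G/T$ to $r(T)$. When they hold,
$$0\le\nabla_iL(p_t)-U_{t,i}\le\min\big\{2G,\ 8\sqrt{\log(T)/n_{t,i}}\big\}.$$
The sum in (A.1) then exceeds the corresponding sum with $U_t$ by at most $\sum_t(\nabla L(p_t)-U_t)^\top w_t$.

If $n_{t,i}<Y_{t,i}/2$, then $Bw_{t,i}\le Y_{t,i}\le2(Y_t-n_t)_i$. These actions have total weight at most $2K/B$, so they contribute at most $4GKT/B$ overall. For the others, $n_{t,i}\ge X_{t+1,i}/2$. Since $\sum_tw_{t,i}/\sqrt{X_{t+1,i}}\le2\sqrt{X_{T,i}}$, they contribute at most $16\sqrt{2KT\log T}$ by the Cauchy-Schwarz inequality. ∎

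### Proof of Theorem 3

For $T\le t_0=K^{10}$, the result follows from (1.1). Let $T>t_0$ and $x_t=Y_t/(t+K)$. By (2.1), $(Y_t-n_t)/K\in\Delta_K$, and
$$x_t-p_t=\frac K{t+K}\Big(\frac{Y_t-n_t}K-p_t\Big),\qquad\|x_t-p_t\|_2^2\le\frac{2K^2}{(t+K)^2}.\tag{A.2}$$
Smoothness thus gives $\Phi(Y_t)\le\gamma(p_t)^\top Y_t+CK^2/t$. With Lemma 6 applied at $p_{t_j}$,
$$\Phi(Y_{t_j})-\Phi(Y_{t_{j-1}})\le B_jg_j^\top(z_j-p_\star)+CK^2/t_j.$$
The optimality conditions of the two projections, and Young's inequality, give
$$\begin{aligned}
B_jg_j^\top(y_j-p_\star)&\le\tfrac C2\big(\|y_{j-1}-p_\star\|_2^2-\|y_j-p_\star\|_2^2-\|y_j-y_{j-1}\|_2^2\big),\\
B_jg_{j-1}^\top(z_j-y_j)&\le\tfrac C2\big(\|y_j-y_{j-1}\|_2^2-\|z_j-y_j\|_2^2\big),\\
B_j(g_j-g_{j-1})^\top(z_j-y_j)&\le\tfrac C2\|z_j-y_j\|_2^2+\tfrac{B_j^2}{2C}\|g_j-g_{j-1}\|_2^2.
\end{aligned}$$
We add these, use $\|g_j-g_{j-1}\|_2\le\sqrt2\,CB_j/t_j$, and sum over $j$. For every $J$,
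$$\Phi(Y_{t_J})\le\Phi(Y_{t_0})+C+C\sum_{j\ge1}\Big(\frac{B_j^4}{t_j^2}+\frac{K^2}{t_j}\Big).$$
Since $t_j^{1/5}/2\le B_j\le2t_j^{1/5}$, the series is at most
$$\int_{t_0}^\infty\big(8t^{-7/5}+2K^2t^{-6/5}\big)\,dt=20K^{-4}+10\le12.$$
By (1.1), $\Phi(Y_{t_0})\le2C\log(et_0)$. The point $Y_T$ lies on a segment between two consecutive $Y_{t_j}$, so by convexity $\Phi(Y_T)\le2C\log(et_0)+13C$.

Finally, $p'=2x_T-p_T$ belongs to $\Delta_K$ by (A.2), as $T\ge K$. Smoothness at $x_T$ gives $L(p_T)+L(p')\le2L(x_T)+C\|x_T-p_T\|_2^2$. Since $L(p')\ge L(p_\star)$,
$$L(p_T)-L(p_\star)\le\frac{2\Phi(Y_T)}T+\frac{2CK^2}{T^2}\le c\,\frac{C\log K}T.\qquad∎$$

### Two lemmas for the lower bounds

For a convex function $f:\mathbb R^K\to\mathbb R$ and $\Lambda>0$, the Moreau envelope is
$$f^\Lambda(p)=\min_{q\in\mathbb R^K}\Big\{f(q)+\frac\Lambda2\|p-q\|_2^2\Big\}.$$
The minimizer $q$ is called the proximal point of $p$. The envelope is convex and $\Lambda$-smooth, and $\nabla f^\Lambda(p)=\Lambda(p-q)\in\partial f(q)$ [Mor65].

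**Lemma 7.**

*(a) If a convex function agrees with $f$ near the proximal point of $p$, the two envelopes have the same value and gradient at $p$.*

*(b) If $f\ge\phi$ and $\phi$ is $\beta$-Lipschitz for $\|\cdot\|_2$, then $f^\Lambda\ge\phi-\beta^2/(2\Lambda)$.*

*(c) If $f\ge\phi$, where $\phi$ is affine with gradient $v$, and $f=\phi$ at $p^\circ-v/\Lambda$, then $f^\Lambda(p)-f^\Lambda(p^\circ)\ge v^\top(p-p^\circ)$ for all $p$.*

*Proof.* A local minimizer of a convex function is global, which gives (a). For (b), minimize $\phi(p)-\beta s+\Lambda s^2/2$ over $s$. For (c), the choice $q=p^\circ-v/\Lambda$ gives $f^\Lambda(p^\circ)\le\phi(p^\circ)-\|v\|_2^2/(2\Lambda)$, and (b) applies at $p$. ∎

**Lemma 8.** *Let $W\subset\mathbb R^K$ be a subspace of dimension $D$, with $1\le D\le K/100$, and let $h$ be uniform on $\{-1,1\}^K$. With probability at least $1-e^{-K/16}$, every set $Z\subset[K]$ with $|Z|\le K/8$ satisfies*
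$$\max\{u^\top h:\ u\perp W,\ u_Z=0,\ \|u\|_\infty\le1\}\ge K/8.$$

*Proof.* The sets $P=\{i:w_i>0\}$, for $w\in W$, form a class of VC dimension at most $D$. By Sauer's lemma, there are at most $(eK/D)^D\le(100e)^{K/100}\le e^{K/16}$ of them [DGL96, Chapter 13]. For each $P$, Hoeffding's inequality shows that $h$ differs from $2\cdot\mathbf 1_P-\mathbf 1$ in at least $K/4$ coordinates, except with probability $e^{-K/8}$.

Hence, with the stated probability, every $w\in W$ has $|h_i-w_i|\ge1$ for at least $K/4$ indices. By linear programming duality, the maximum equals $\min_{w\in W}\sum_{i\notin Z}|h_i-w_i|$, which is at least $K/4-|Z|$. ∎

### Proof of Theorem 4

By scaling, take $G=1$. For a small absolute constant $c_0$, set
$$k=\Big\lfloor\min\Big\{\frac TK,\frac{c_0K}{\log K}\Big\}\Big\rfloor,\qquad S=\lfloor K/16\rfloor,\qquad N=kS,$$
$$\varepsilon=\frac1{4\lceil32\sqrt k\rceil},\qquad\lambda=\frac\varepsilon{48},\qquad\theta=\frac\lambda{8\sqrt k},\qquad\Lambda=\frac{16KN}\lambda.$$
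We choose $K_0$ after $c_0$, so that $k\ge1$. Note that $N\le T\wedge K^2$. For $0\le t\le N$, let $b_t=-\lambda\sqrt{t/N}$.

**The hidden set of good actions.** Let $h_1,\dots,h_k$ be independent and uniform on $\{-1,1\}^K$, and let $x_0=\mathbf 1/2$. A coordinate is *frozen* when it equals $1/4$ or $3/4$. Set $x_{j,i}=x_{j-1,i}$ if this coordinate is frozen, and $x_{j,i}=x_{j-1,i}-\varepsilon h_{j,i}$ otherwise. As $1/(4\varepsilon)$ is an integer, $x_j\in[1/4,3/4]^K$. Given all the $h_j$, draw $\sigma\in\{0,1\}^K$ with independent coordinates and mean $x_k$.

The coordinates evolve as independent martingales. Given $h_1,\dots,h_j$, the $\sigma_i$ are therefore independent with means $x_{j,i}$.

**Checkpoints.** For $0\le a<N$, let $I_a$ consist of $a$ and of the integers $m$ and $a-m$, for all $m=\lceil(1+\theta)^i\rceil\le a$ with $i\ge0$. Every integer $s\in[1,a]$ is within $\theta s$ of such an $m\le s$. Applying this to $s$ and to $a-s$ gives
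$$\operatorname{dist}(s,I_a)\le\theta\min(s,a-s)\qquad\text{for }1\le s<a.\tag{A.3}$$
Moreover, $|I_a|+2\le5+4\theta^{-1}\log N\le ck\log K$. This is at most $K/100$ if $c_0$ is small enough.

**The answers.** For $j\in[k]$, stage $j$ consists of the times $a\le t<a+S$, where $a=(j-1)S$. At its start, $n_0,\dots,n_a$ are determined by $h_1,\dots,h_{j-1}$. So is the subspace
$$W_j=\operatorname{span}\big(\mathbf 1,\ x_{j-1},\ (n_s)_{s\in I_a}\big),$$
whose dimension is at most $K/100$.

At a time $t$ of this stage, let $Z_t$ consist of $\pi_{a+1},\dots,\pi_t$ and the frozen coordinates of $x_{j-1}$. With a fixed rule for ties, choose
$$u_t\in\arg\max\{u^\top h_j:\ u\perp W_j,\ u_{Z_t}=0,\ \|u\|_\infty\le1\},$$
and set $\phi_t(p)=b_t+u_t^\top p$. The policy receives the value and gradient at $p_t$ of $(\max_{s\le t}\phi_s)^\Lambda$.

These answers determine $n_N$. We finally set
$$\phi_N(p)=-2\lambda+\lambda(\mathbf 1-\sigma)^\top p,\qquad f=\max_{0\le t\le N}\phi_t,\qquad L=f^\Lambda.$$
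All subgradients of $f$ lie in $[-1,1]^K$, so $L\in\mathcal G_{1,K}$.

**The answers are those of $L$.** Let $t<N$ belong to the stage starting at $a$. The vector $u_t$ is orthogonal to $\mathbf 1$ and to $n_a$, and it vanishes on the actions played since time $a$. Hence $u_t^\top p_s=0$ for $s=0$ and for $a\le s\le t$. In particular, $\phi_t(p_t)=b_t$.

For $1\le s<a$, we use $\|n_s-n_{s'}\|_1=|s-s'|$, orthogonality to the checkpoints, and (A.3):
$$|u_t^\top p_s|\le\frac{\theta\min(s,a-s)}s\le2\theta\,\frac{a-s}a.$$
In this case $a\ge S$, so $N\le ka$ and
$$b_s-b_t\ge\frac{\lambda(a-s)}{2\sqrt{aN}}\ge4\theta\,\frac{a-s}a.$$
Thus $\phi_t(p_s)\le(b_s+b_t)/2$ for all $s<t<N$. This also holds for $t=N$, because $\phi_N\le-\lambda=b_N$ on $\Delta_K$. As $b_s-b_t\ge\lambda/(2N)$,
$$\phi_t(p_s)\le\phi_s(p_s)-\frac\lambda{4N}\qquad\text{for }0\le s<t\le N.$$

The proximal point of $p_s$ is within distance $\sqrt K/\Lambda$ of $p_s$. Over this distance, each $\phi_t$ changes by at most $K/\Lambda=\lambda/(16N)$. Near that point, we therefore have $f=\max_{t\le s}\phi_t$. By Lemma 7(a), the answer at each time $s<N$ is $(L(p_s),\nabla L(p_s))$. The policy is deterministic, so it plays the same first $N$ actions when it is run on $L$.

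**A good outcome.** Consider the following three failure events.

1. More than $K/16$ coordinates of $x_k$ are frozen. Since $\mathbb E(x_{k,i}-1/2)^2\le k\varepsilon^2$, each is frozen with probability at most $16k\varepsilon^2\le2^{-10}$. By Markov's inequality, this event has probability at most $1/64$.
2. The conclusion of Lemma 8 fails for some pair $(W_j,h_j)$. As $h_j$ is independent of $W_j$, this has probability at most $ke^{-K/16}$.
3. For some $j$ and some $t$ in stage $j$, $u_t^\top(\sigma-x_j)>\varepsilon K/16$. The vector $u_t$ depends only on $h_1,\dots,h_j$. By Hoeffding's inequality, this event has probability at most $Ne^{-\varepsilon^2K/128}$.

We have $\varepsilon^2K\ge c\log(K)/c_0$ and $N\le K^2$. For $c_0$ small and $K_0$ large, the three probabilities sum to at most $1/8$.

The variable $(\mathbf 1-\sigma)^\top p_N$ lies in $[0,1]$. Its mean is at least $1/4$, since $p_N$ depends only on $h_1,\dots,h_k$ and $x_k\le\frac34\mathbf 1$. We can therefore fix an outcome with no failure and with $(\mathbf 1-\sigma)^\top p_N\ge1/8$.

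**Concluding.** For this outcome and $t$ in stage $j$, we have $|Z_t|\le K/8$, so $u_t^\top h_j\ge K/8$. The vector $u_t$ is orthogonal to $x_{j-1}$ and vanishes on its frozen coordinates. Hence
$$u_t^\top x_j=-\varepsilon u_t^\top h_j\le-\varepsilon K/8,\qquad u_t^\top\sigma\le-\varepsilon K/16.$$
In particular $\sigma\ne0$. The point $p^\circ=\sigma/\|\sigma\|_1$ satisfies $\phi_t(p^\circ)\le-\varepsilon/16=-3\lambda$ for $t<N$, whereas $\phi_N(p^\circ)=-2\lambda$. Each piece changes by at most $\lambda/16$ between $p^\circ$ and $p^\circ-\nabla\phi_N/\Lambda$, so $f=\phi_N$ at the latter point. Lemma 7(c) and $n_T\ge n_N$ now give
$$L(p_T)-L(p_\star)\ge\lambda(\mathbf 1-\sigma)^\top p_T\ge\frac{\lambda N}{8T}\ge c\,\frac{K\sqrt k}T.$$
Substituting the value of $k$ proves the theorem. ∎

### Proof of Theorem 5

By scaling, take $C=20$. Let $M=\lfloor\log_2(K\wedge T)/20\rfloor\ge1$, and let $\rho_m=8^{-2M-m}$.

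**The functions.** Let $H_0=[2^M]$ and $A=[K]\setminus H_0$. For $m<M$, draw $H_{m+1}$ uniformly among the subsets of $H_m$ of half its size, independently of the policy's random seed. Thus $H_M$ is a singleton $\{i_\star\}$. For $q\in\mathbb R^K$, define
$$d_m(q)=\max\Big\{\frac{\|q_A\|_2}{\rho_m},\ 4q(H_0)-2,\ 2-4q(H_m)\Big\}\qquad(0\le m<M),$$
$$\ell_m(q)=\sum_{j<m}\rho_j^2\,q(H_j\setminus H_{j+1})\qquad(0\le m\le M).$$
Set $f_m=\ell_m+\rho_m^2(8d_m-1)$ for $m<M$, and $f_M=\ell_M$. Each $f_m$ is convex and depends only on $H_0,\dots,H_m$. With $\Lambda=20$, let
$$f=\max_{m\le M}f_m,\qquad L=f^\Lambda\in\mathcal F_{20,K},\qquad L_m=\big(\max_{j\le m}f_j\big)^\Lambda.$$

**Size of the subgradients.** On $H_0$, each coordinate of a subgradient of any $f_m$ is at most $33\rho_0^2$ in absolute value. This part of the subgradient has $\ell_1$ norm at most $33\cdot2^{-11M}\le2\rho_{M-1}$. The part on $A$ has Euclidean norm at most $8\rho_m$, and is zero for $m=M$. So for $m<M$, $f_m$ is $10\rho_m$-Lipschitz. Also, $d_m$ is $1/\rho_m$-Lipschitz, as $4\cdot2^{M/2}\le1/\rho_0$.

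If $q$ is the proximal point of $p\in\Delta_K$, it follows that $\|(q-p)_{H_0}\|_1\le2^{-10}$. For any $q$ this close on $H_0$ to a point of the simplex, the last two terms in each $d_m(q)$ are at most $3$, and
$$-2^{-10}\rho_j^2\le\ell_m(q)-\ell_j(q)\le2\rho_j^2\qquad\text{for }j<m\le M.\tag{A.4}$$
Indeed, the coefficients of $\ell_m-\ell_j$ lie in $[0,\rho_j^2]$ and are supported on $H_0$.

**Step 1: if $p\in\Delta_K$ and $d_m(p)\ge1$, then $L$ and $L_m$ have the same value and gradient at $p$.**

Let $q$ be the proximal point of $p$, and call $f_j$ *active* if $f_j(q)=f(q)$. By Lemma 7(a), it suffices to show that no $f_{m'}$ with $m'>m$ is active. Suppose that one is.

We first claim that $d_m(q)<1/2$. Otherwise, if $m'<M$,
$$8\rho_{m'}^2d_{m'}(q)\le8\max\{\rho_{m'}\|q_A\|_2,\ 3\rho_{m'}^2\}\le\rho_m^2\max\{d_m(q),3/8\}=\rho_m^2d_m(q).$$
With (A.4), whether $m'<M$ or $m'=M$, we get
$$f_{m'}(q)\le\ell_m(q)+\rho_m^2\big(2+d_m(q)\big)<\ell_m(q)+\rho_m^2\big(8d_m(q)-1\big)=f_m(q).$$
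This contradicts the activity of $f_{m'}$, and proves the claim. In particular, $\|q_A\|_2<\rho_m/2$.

Now suppose that $f_j$ is active for some $j<m$. Then $f_j(q)\ge\ell_M(q)$, so (A.4) gives $8d_j(q)\ge1-2^{-10}$. But $8\|q_A\|_2/\rho_j<4\rho_m/\rho_j\le1/2$. The first term of $d_j(q)$ does not attain the maximum, so the subgradients of $f_j$ at $q$ vanish on $A$.

Subgradients of $f$ at $q$ are convex combinations of subgradients of the active functions. They therefore have norm at most $8\rho_m+2\rho_{M-1}\le10\rho_m$, and $\|p-q\|_2\le\rho_m/2$. Hence $d_m(p)\le d_m(q)+1/2<1$, a contradiction.

**Step 2: two lower bounds on the loss.** Let $v=\nabla\ell_M$, and set
$$p^\circ=\frac12e_{i_\star}+\frac1{2|A|}\sum_{i\in A}e_i,\qquad q^\circ=p^\circ-v/20.$$
We have $\|(q^\circ-p^\circ)_{H_0}\|_1\le2^{-10}$ and $\|q_A^\circ\|_2\le K^{-1/2}\le\rho_{M-1}/16$. So $d_m(q^\circ)\le1/16$ for all $m<M$, and by (A.4),
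$$f_m(q^\circ)\le\ell_m(q^\circ)-\rho_m^2/2\le\ell_M(q^\circ).$$
As $\ell_M(p^\circ)=0$, Lemma 7(c) gives
$$L(p)-L(p_\star)\ge\ell_M(p)\qquad\text{for all }p\in\Delta_K.\tag{A.5}$$
We also have $L(p_\star)\le L(p^\circ)\le f(q^\circ)+\|v\|_2^2/40\le0$. If $p\in\Delta_K$ and $d_{M-1}(p)\ge1$, then $f_{M-1}(p)\ge7\rho_{M-1}^2$, and Lemma 7(b) gives
$$L(p)-L(p_\star)\ge\big(7-\tfrac52\big)\rho_{M-1}^2\ge2^{-18M}\ge\frac MT.\tag{A.6}$$
The last inequality uses $T\ge2^{20M}$.

**Step 3: the cost of each level.** For $m<M$, let $\tau_m$ be the first time $t\le T$ with $d_m(p_t)<1$, or $\infty$ if there is none. Since $p_0(H_m)\le1/4$, we have $\tau_m\ge1$.

At time $t=\tau_m\le T$, the definition of $d_m$ gives $p_t(A)>1/4$, $p_t(H_m)>1/4$ and $\|(p_t)_A\|_2<\rho_m$. Every nonzero coordinate of $p_t$ is at least $1/t$, so
$$\rho_m^2>\|(p_t)_A\|_2^2\ge\frac{p_t(A)}t>\frac1{4t}.$$
It follows that $n_{\tau_m}(H_m)>1/(16\rho_m^2)$.

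Run the policy on $L$ and on $L_m$ with the same seed. By Step 1 and induction, the actions agree up to and including round $\tau_m\wedge T$. Thus $\tau_m$, and $n_{\tau_m}$ when $\tau_m\le T$, are functions of the seed and of $H_0,\dots,H_m$. Conditionally on these, each element of $H_m$ lies outside $H_{m+1}$ with probability $1/2$. Since counts never decrease,
$$\mathbb E\big[\rho_m^2\,n_T(H_m\setminus H_{m+1})\big]\ge\frac{\mathbb P(\tau_m\le T)}{32}.\tag{A.7}$$

**Concluding.** Let $\omega=\mathbb P(d_{M-1}(p_T)<1)$. On the simplex, $d_m\le d_{M-1}$, so $\mathbb P(\tau_m\le T)\ge\omega$ for every $m<M$. We sum (A.7) over $m$ and use (A.5), and separately use (A.6):
$$\mathbb E\big[L(p_T)-L(p_\star)\big]\ge\max\Big\{\frac\omega{32},\ 1-\omega\Big\}\frac MT\ge\frac M{33\,T}.$$
The expectation is over the seed and the sets $H_m$, so some fixed choice of these sets has $r(T)\ge M/(33T)$. Multiplying $L$ by $C/20$ proves the theorem. ∎
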